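# A Polynomial-Time Approximation Scheme for Sensing, Probing, and Transmitting in Multi-Channel Energy Harvesting Cognitive Radio

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting secondary user with a finite battery faces $K$ heterogeneous primary channels. In each slot it may sense one channel with a noisy detector, probe it if it appears idle, and adapt its transmit energy to the fading. The after-state table of this problem grows exponentially with $K$. We prove that, for every fixed $\varepsilon>0$, a randomized policy attains a fraction $1-\varepsilon$ of the optimal long-run throughput in polynomial time per slot. The channels are independent two-state Markov chains with nonnegative correlation, energy is integer valued, and all statistics are known. The number of channels, their transition probabilities and their rate scales are otherwise arbitrary. The running time is polynomial in the input length and the battery capacity. Its degree depends on $\varepsilon$, the detector, the energy costs, a lower bound on the probability of harvesting in a slot, and a bound on each channel's peak-to-mean rate ratio. The main idea is to plan with a constant number of channel beliefs and a logarithmic-size random sample of recent sensing results.**

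***Index Terms*—After-state, approximation scheme, cognitive radio, energy harvesting, imperfect sensing, restless bandits.**

## I. Introduction

A secondary user (SU) that runs on harvested energy pays for information and for data from the same battery. Sensing gives an unreliable indication of whether a primary channel is idle. Probing settles the question and reveals the fading, but it is allowed only after a favorable sensing result. Transmission uses the energy that remains.

Wu, Jiang, and Tellambura [1] model these decisions for one channel as a two-stage Markov decision process (MDP), and solve it through a value function of the *after-state*, which consists of the battery level and a belief. The first extension they propose is to keep one belief for each of several channels. That formulation is exact, but a grid for it has exponentially many points. We show that a table of polynomial size is enough for any fixed accuracy.

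### A. Related Works

*1) Energy Harvesting Radios:* Dynamic programs for sensing and access on one channel appear in [1]–[4], and channel selection with harvested energy is studied in [5]. These works give no polynomial-time guarantee for many heterogeneous channels.

*2) Myopic and Index Policies:* Without a battery, channel selection is a restless bandit problem. Myopic selection is optimal for identical, positively correlated, perfectly sensed channels [6]. Whittle's index is derived for perfect sensing in [7], and studied for noisy observations in [8], [9]. Policies based on linear relaxations are asymptotically optimal when a fixed fraction of many arms is played [10]. Our SU selects only one channel per slot.

*3) Approximation Guarantees:* General restless bandits are PSPACE-hard [11]. The closest work is that of Guha, Munagala, and Shi [12]. They give a $(2+\varepsilon)$-approximation for heterogeneous two-state channels with perfect observations and no battery (the Feedback MAB problem), and a constant factor for a variant with observation costs. They also show that index policies, and Whittle's relaxation, can be off by a constant factor. Kleinberg and Immorlica [13] give an approximation scheme for recharging bandits, whose arms have no hidden state.

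*4) Borrowed Tools:* We use the convexity and monotonicity of belief value functions [14], [15], the shifting technique [16], power-of-two schedules [17], and counting by sampling [18], [19].

### B. Motivations, Problem Statement and Contributions

The model of [1] lets the SU sense *without* probing. With many channels, the SU can therefore screen candidates while energy is plentiful and return to the promising ones later. A channel is then no longer described by its last known state and the age of that observation, which is the description used in [12]. The battery further couples all channels across time.

We ask whether near-optimal control is nevertheless tractable. Our contributions are as follows.

1) We give a polynomial-time approximation scheme under Assumption 1 below, with the detector, the energy costs and two further constants fixed (Theorem 1). To our knowledge, no such scheme has been published for heterogeneous Markov channels with noisy sensing, with or without a battery.
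2) We bound the sensitivity of the after-state value function to beliefs, energy and delay, uniformly in the number of channels and the battery capacity (Theorem 2).
3) We construct a compressed MDP that is nearly as good as the true system and that the true system can imitate (Theorem 3).

The result concerns computational complexity. The degree of our polynomial is far too large for practical use.

*Notation convention:* $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The vector $q^{i\leftarrow x}$ is $q$ with entry $i$ replaced by $x$. The notation $O(\cdot)$ hides absolute constants, except in exponents. A "constant" may depend on $\varepsilon$ and on the device defined below.

## II. System Model

There are $K$ independent stationary channels. Channel $i$ moves from busy to idle with probability $\alpha_i>0$, and from idle to busy with probability $\beta_i\ge0$. Put
$$\lambda_i=\alpha_i+\beta_i,\qquad \pi_i=\alpha_i/\lambda_i,\qquad \psi_i(x)=\alpha_i+(1-\lambda_i)x .$$
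The belief $q_i$ is the posterior probability that channel $i$ is idle. Between slots, the belief vector moves to $\Psi q=(\psi_i(q_i))_i$.

Energy is integer valued. Sensing costs $e_S\ge1$, probing costs $e_P\ge1$, and transmit energies come from a finite set $\mathbf E_T\ni0$. Let $c=e_S+e_P+\max\mathbf E_T$. Each slot begins with an i.i.d. harvest $E\in\{0,\dots,B\}$, which raises the battery from $b$ to $\min\{b+E,B\}$.

*Sensing Step:* The SU does nothing (action 00), or selects one channel and a mode. Mode 10 senses and requires energy $e_S$. Mode 11 senses, probes if the result is positive, and requires energy $e_S+e_P$. The result is positive with probability $p_O=1-p_{FA}$ on an idle channel and $p_M=1-p_D$ on a busy one. At belief $x$ it is positive with probability $G_1(x)=xp_O+(1-x)p_M$. The posteriors after a negative and a positive result are $G_2(x)$ and $G_3(x)$.

*Probing Step:* A probe spends $e_P$ and succeeds exactly when the channel is idle. A success reveals a nonnegative rate vector $R_i=(R_i(e))_{e\in\mathbf E_T}$ with $R_i(0)=0$. It is drawn independently from a finitely supported law with largest entry $r_i$. An outcome that proves the channel idle is a *discovery*. This means a successful probe, or a positive result when $p_M=0$.

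*Transmitting Step:* After a success, the SU spends an affordable $e\in\mathbf E_T$ and earns $R_i(e)$.

The throughput of a policy is the lower limit of its expected reward per slot. Its supremum over policies is $g$.

**Assumption 1:** For given $\mu,\kappa>0$:

(a) $\lambda_i\le1$ for all $i$;

(b) $p_M\le p_O$, $p_O>0$, and $B\ge c$;

(c) $\Pr\{E\ge1\}\ge\mu$;

(d) $\mathbb E\max_eR_i(e)\ge\kappa r_i>0$ for all $i$.

The *device* is $(e_S,e_P,\mathbf E_T,p_{FA},p_M,\mu,\kappa)$. An *instance* lists the $\alpha_i$, the $\beta_i$, the rate laws, and the $B+1$ harvest probabilities. All numbers are rational and written in binary, and $N$ is the length of the instance. Flipping a coin with a given rational bias counts as one operation.

**Theorem 1:** Fix a device and $\varepsilon>0$. There is a randomized policy that, on every instance satisfying Assumption 1, uses $N^{O(1)}$ operations per slot and has throughput at least $(1-\varepsilon)g$. The exponent depends only on the device and $\varepsilon$.

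*Proof:* See Appendix D. ■

*Remark 1:* Take $E\equiv B=c$, deterministic rates and $p_M=0$. The case $p_{FA}=0$ is the problem of [12]. The case $p_{FA}>0$ is the observation model of [9], with one play per slot and the average-reward criterion.

## III. After-State Formulation

An after-state $(b,q)$ is the battery level and belief vector just before a harvest. Given a function $J$, let $Q_J(b,q,a)$ be the expected reward of action $a$ plus $J$ at the next after-state. Here $b$ includes the harvest, and the transmit energy is chosen optimally. Define
$$(\mathcal TJ)(b,q)=\mathbb E\max_aQ_J(\min\{b+E,B\},q,a).$$
Let $u_i$ be the largest $Q_J$ among feasible actions that select channel $i$. Put
$$\Lambda_i=2r_i/\lambda_i,\qquad X(q)=\sum_ir_i(q_i-\pi_i)^+ .$$

**Theorem 2:** Under Assumption 1(a)–(c), there is a bounded $J^*$ with $g+J^*=\mathcal TJ^*$. With $Q$ and $u_i$ computed from $J^*$, the following hold.

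i) $J^*$ is nondecreasing in $b$. As functions of $q_i$, both $J^*$ and $u_i$ are convex with slopes in $[0,\Lambda_i]$.

ii) $u_i(b,q)-Q(b,q,00)\le\Lambda_iq_i$.

iii) $J^*(b+1,q)-J^*(b,q)\le(g+2X(q))/\mu$. Suppose that a slot leads from $(b,q)$ to $(b',\Psi q')$, where $b'\ge(b-c)^+$ and $q'$ is $q$ or a Bayes update of one entry. Then
$$g+J^*(b,q)-\mathbb EJ^*(b',\Psi q')\le(1+c/\mu)(g+2X(q)).$$

iv) Let $\beta_i>0$. At a discovery on channel $i$ with remaining battery $b$, the expected reward of the slot plus the next value of $J^*$ is at most $J^*(b,\Psi q^{i\leftarrow0})+F_i$. Here $F_i$ is the largest expected reward obtainable on channel $i$ from that moment until it next turns busy.

*Proof:* See Appendix A. ■

Statement (iii) prices a wasted slot in terms of $X$. To control $X$, define the *mass* of channel $i$ as $r_i\pi_i$ and its *worth* as $w_i=r_i\pi_i/\lambda_i$. The worth measures what one look at the channel can gain.

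**Lemma 1:** Let $S$ be a set of channels with $w_i\le C$. Put $x_i=(q_i-\pi_i)^+$ and $X_S=\sum_{i\in S}r_ix_i$. Suppose that $x_i(0)=0$ and
$$\mathbb Ex_i(t+1)\le(1-\lambda_i)\big(\mathbb Ex_i(t)+\pi_i\Pr\{i\text{ is selected at }t\}\big).\tag{1}$$
Then $\mathbb EX_S(t)\le KC$ and $\sum_{t\le T}\mathbb EX_S(t)\le CT$. If $D$ divides $T$, the sum over one residue class modulo $D$ is at most $2C(1+\ln D)T/D$. Condition (1) holds whenever selection does not increase the mean belief and $q_i$ otherwise moves to at most $\max\{\psi_i(q_i),\pi_i\}$.

An *attempt* on a channel occupies $c$ slots. If all $c$ harvests are positive, the SU uses mode 11 in the last slot, and otherwise it does nothing. If the channel is idle in that slot, the attempt succeeds with probability at least $\sigma=\mu^cp_O$. Put $a_0=\kappa\sigma^2/(16c)$.

**Lemma 2:** Every channel has mass at most $g/a_0$. If a set $S$ has $\sum_S\pi_i\le1/2$ and $\sum_S\lambda_i\le a_0$, then its total mass is at most $g/a_0$.

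*Proofs:* See Appendix B. ■

## IV. Channel Reduction

In this section and the next, $\varepsilon$ is small and rates are scaled so that $g\le1$. Let $L\ge\max_i1/\lambda_i$ be an integer.

A rate law bounded by $U$ can be *rounded with error $\eta$*. Round each entry down to a fine grid, round the probabilities of nonzero vectors down to a fine grid, and give the remaining probability to the zero vector. The result lies in a finite family determined by $U$, $\eta$ and the device. It has a coupling $\hat R\le R$ with $\mathbb E\max_e(R-\hat R)(e)\le\eta$.

Put $U_0=6/a_0$. The *type* of a channel with $r_i\le U_0$ is its law rounded with error $\varepsilon$. Let $N_0$ be the number of possible types. Choose $M$ with $N_0U_0e^{-\sigma M}\le\varepsilon$, and put
$$M_0=N_0(M+1)U_0+2/a_0,\qquad A=(1+c/\mu)(2+U_0).$$
The other constants are reciprocals of integers, chosen in the order
$$\delta\gg\tfrac1C\gg\nu\gg\tfrac1Z\gg\tfrac1U\gg\tfrac1D\gg\tfrac1{C'}\gg\eta\gg\tfrac1H\gg\zeta\gg\tfrac1{M_1}\gg\lambda_0\gg\tfrac1{H'}.\tag{2}$$
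Each is sufficiently small in terms of the device, $\varepsilon$, and those before it. In particular, $C'$ is a function of $C$. The next lemma selects $C$ from a fixed finite set.

**Lemma 3:** In polynomial time one can select $C$ and form an instance $I'$ with optimal throughput $g'\in[g-5\varepsilon,\,1+U_0]$, consisting of:

1) *ordinary* channels of the original instance, with $r_i\ge\varepsilon$ and $\varepsilon\le w_i\le C$;
2) *rich* channels of the original instance, with $r_i\ge\varepsilon$ and $w_i>C'$;
3) at most $N_0$ *substitutes*, each always idle and with a type as its rate law.

Each substitute has its own *support*. This is a set of original channels of its type, absent from $I'$, with $w_i>C'$ and $\sum\pi_i\in[M,M+1]$. The rich channels and supports together have mass at most $M_0$.

*Proof:* See Appendix B. ■

An ordinary channel is *fast* if $\lambda_i>\lambda_0$, and *pooled* otherwise. For pooled $i$, put $\theta_i=\min\{1,U/r_i\}$. Its *representative* is a channel whose transition probabilities are integer powers of $1+\eta$ with
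$$1+\eta\le\frac{\hat\beta}{\beta_i}<(1+\eta)^2,\qquad 1+\eta\le\frac{\alpha_i}{\theta_i\hat\alpha}<(1+\eta)^2.$$
Its rate law is that of $\theta_iR_i$, rounded with error $\eta$. Thus a channel with very rare, very valuable idle periods is represented by one with more frequent, less valuable periods. Pooled channels with the same representative form a *class*.

We have $\hat\alpha\le C\lambda_i^2/\varepsilon$. So $\hat\pi$ and $\pi_i$ tend to zero with $\lambda_0$, and $\alpha_i,\hat\alpha\le\eta\beta_i$. It follows that
$$\hat\beta\ge\lambda_i,\qquad(1-O(\eta))\pi_i\le\theta_i\hat\pi\le\pi_i,\qquad\theta_ir_i\hat\pi/\hat\beta\le C.\tag{3}$$
Also $\hat\alpha/\hat\beta^2\in[\varepsilon/(2U),C/\varepsilon]$. Hence each value of $\hat\beta$ has a bounded number of classes, with a bound independent of $\lambda_0$. The number $m$ of classes is therefore at most a constant times $1+\log L$. The sum of $\hat\beta$ over all classes tends to zero with $\lambda_0$.

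## V. The Compressed MDP

### A. Construction

The MDP $\mathcal M$ starts with an empty battery. Its horizon $T$ is a multiple of $D$, equal to a sufficiently large constant times $KBL$. It follows Section II with these changes.

*1) Reserved Slots:* In the first $c$ of every $D$ slots there is no harvest and no action, and the battery moves from $b$ to $(b-1)^+$.

*2) Tracked Channels:* A tracked channel has its own belief. When it is selected, that belief is first rounded down to a power of $1-\eta/L$. Substitutes and rich channels with $\pi_i>1/2$ are always tracked. A fast channel is tracked for $H'$ slots after each selection, and is otherwise selected with belief $(1-\eta)\pi_i$. All other tracked channels form *the list*, which starts empty. The planner may drop any of them at the end of a slot.

*3) Births:* Between slots, each rich channel with $\pi_i\le1/2$ independently makes a *proposal* with probability $\alpha_i'=(1-4\delta)\alpha_i$. Proposals are processed in index order. If the channel is unlisted and the list has fewer than $M_1$ entries, it joins with belief $1-2\delta$. Such a channel can be selected only while listed.

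*4) Tests:* Each class divides time into windows of $W=\lfloor\eta/\hat\beta\rfloor$ slots. A *level* is a multiple of $\eta$ in $[0,Z]$. A *cohort* is a pair $(y,j)$ of a level and a window, and it is *live* in windows $j,\dots,j+H-1$.

A *test* names a class, a mode, and a *source*, which is a live cohort or the symbol "fresh." In window $j+k$, its nominal level is
$$\hat y=\big(1+(y-1)(1-\hat\beta)^{kW}-4Z\eta\big)^+$$
for source $(y,j)$, and $\hat y=1-4Z\eta$ for a fresh source. The outcome is that of the representative at belief $\hat y\hat\pi$.

A discovery adds a representative to the list, with posterior 1. Any other outcome has a likelihood ratio $\varrho$. This is $p_{FA}/p_D$ for a negative result, $p_O/p_M$ for an unprobed positive result, and $0$ for a failed probe. The test's *destination* is then the cohort of the current window whose level $y'$ is the largest one not exceeding $(\hat y\varrho-\eta)^+$.

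*5) The Log:* After its outcome, each test is recorded with probability $s=\min\{1,m/(\zeta W)\}$. A record holds the window, source and destination. Each class keeps its records from the last $H$ windows, in order. Tests are allowed only when the list has at most $M_1$ entries and the whole log has at most $M_1m$.

*6) The Penalty:* The planner may name a source that contains no channel, but is charged for doing so. Regard each test as a withdrawal from its source followed by a deposit at its destination. Let $S_z$ be the deposits minus the withdrawals of cohort $z$. For a class of $n$ channels, the *violation* in window $j$ is
$$V_j=\sum_{z\text{ live}}\max S_z^-+\max\Big(\sum_{z\text{ live}}S_z-n\Big)^+ .\tag{4}$$
The maxima run over all moments of the window, including those between a withdrawal and its deposit. Let $\hat V_j$ be the same expression computed from the log, with each record given weight $1/s$. At the end of every window, including a final partial one, $\mathcal M$ subtracts $P\hat V_j$ from the reward, where $P=2CZ(2H+3)$.

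The state of $\mathcal M$ consists of the time, the battery, the tracked channels and the log. Let $vT$ be its optimal expected net reward.

### B. Performance Bounds

**Theorem 3:** Under Assumption 1 and $g\le1$:

i) $\mathcal M$ can be solved in $(NL)^{O(1)}$ operations;

ii) $v\ge g-O(\varepsilon)$;

iii) an SU in the original system can earn at least $(v-O(\varepsilon))T$ in expectation in $T$ slots, from any battery level, using $(NL)^{O(1)}$ operations.

*Proof:* See Appendix C. ■

*Remark 2:* The planner does not know how many channels each cohort holds. A coarse estimate is enough because all classes share one test per slot. The sampling error of a class scales as the square root of its share of the tests. By the Cauchy–Schwarz inequality, a constant times $m$ records then make the total error small.

**Corollary 1:** Without the normalization $g\le1$, there is a periodic policy with throughput $(1-O(\varepsilon))g$ that uses $(NL)^{O(1)}$ operations per slot. Its period is at most a constant times $KBL$.

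*Proof:* Start with $G=\sum_ir_i\pi_i\ge g$. Divide all rates by $G$ and solve $\mathcal M$. If $v\ge1/4$, repeat the policy of statement (iii) every $T$ slots, discarding earlier observations. By statement (ii), its relative loss is $O(\varepsilon)$. If $v<1/4$, then $g\le G/2$ in the original units, so halve $G$ and repeat. By Lemma 2, there are at most $1+\log_2(K/a_0)$ rounds. ■

Appendix D removes the dependence on $L$ by treating extremely slow channels as static over long frames.

## VI. Conclusions

For a fixed device and under Assumption 1, joint sensing, probing and power control over any number of heterogeneous channels can be approximated to any fixed accuracy in polynomial time. The following cases are not covered.

*Scarce-harvest scenario:* The exponent depends on $\mu$. We do not know whether this can be avoided.

*Negative-correlation scenario:* The proofs use the monotonicity of $\psi_i$ throughout.

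*Unknown-statistics scenario:* We assume known laws, whereas [1] learns the harvest and fading laws for one channel.

## Appendix A: Proof of Theorem 2

Let $\mathcal J$ be the set of functions that are nondecreasing in $b$ and, in each $q_i$, convex with slopes in $[0,\Lambda_i]$. Take $J\in\mathcal J$, and put $\Lambda'=(1-\lambda_i)\Lambda_i=\Lambda_i-2r_i$. If an action does not select $i$, its $Q_J$ is convex in $q_i$ with slopes in $[0,\Lambda']$.

For actions that select $i$, put $b'=b-e_S-e_P$ and
$$f(x)=J(b-e_S,\Psi q^{i\leftarrow x}),$$
$$l(x)=(1-x)J(b',\Psi q^{i\leftarrow0})+x\,\mathbb E\max_{e\le b'}\{R_i(e)+J(b'-e,\Psi q^{i\leftarrow1})\}.$$
Let $f_+=\max\{f,l\}$, or $f_+=f$ if $b'<0$. Omitting terms of probability zero,
$$u_i(x)=(1-G_1(x))f(G_2(x))+G_1(x)f_+(G_3(x)).$$
The slopes of $f$ lie in $[0,\Lambda']$, and those of $f_+$ in $[0,\Lambda'+r_i]$. Also $f_+(0)=f(0)$ and $f_+(1)\le f(1)+r_i$. The function $u_i$ is nondecreasing, because the $G$'s are nondecreasing, $G_2\le G_3$, and $f\le f_+$.

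Choose supporting lines $h_-$ of $f$ at $G_2(x)$ and $h_+$ of $f_+$ at $G_3(x)$, with slopes in these ranges. Both satisfy $h(1)\le f(1)+r_i$ and $h(0)\ge f(1)-\Lambda'-r_i$. The line
$$y\mapsto y\,[p_{FA}h_-(1)+p_Oh_+(1)]+(1-y)\,[p_Dh_-(0)+p_Mh_+(0)]$$
supports $u_i$ at $x$, and its slope is at most $\Lambda'+2r_i=\Lambda_i$. Hence $u_i$ is convex with the stated slopes, and $\mathcal TJ\in\mathcal J$. Statement (ii) follows from $u_i(0)=f(0)\le Q_J(b,q,00)$.

Since $q_i-\psi_i(q_i)=\lambda_i(q_i-\pi_i)$, every $J\in\mathcal J$ satisfies
$$J(b,\Psi q)\ge J(b,q)-2X(q).\tag{5}$$
For $\gamma<1$, value iteration from zero gives $J_\gamma=\mathcal T(\gamma J_\gamma)\in\mathcal J$ with $0\le(1-\gamma)J_\gamma\le\max_ir_i$. Action 00 and (5) give
$$\mu\,[J_\gamma(b+1,q)-J_\gamma(b,q)]\le\max_ir_i+2X(q).$$
So the functions $J_\gamma-J_\gamma(0,0)$ are bounded and equicontinuous. A subsequential limit as $\gamma\to1$ gives $J^*\in\mathcal J$ with $\mathcal TJ^*-J^*$ constant. Telescoping shows that this constant is $g$, and that the optimal $T$-slot reward differs from $Tg$ by a bounded amount.

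Using action 00 in the equation for $J^*$ gives the first part of (iii). For the second, lower the final battery to $(b-c)^+$. Then apply Jensen's inequality, (5), and the first part.

For (iv), let $\bar F(b)$ be the optimal reward on channel $i$ until it turns busy, starting from battery $b$ in a slot in which it is idle. Call this the *burst problem*. We show by induction over value iteration that
$$J(b,q^{i\leftarrow1})\le J(b,q^{i\leftarrow0})+\bar F(b).$$
If this holds for $J$, then convexity and monotonicity give
$$\gamma J(b,\Psi q^{i\leftarrow1})\le\gamma J(b,\Psi q^{i\leftarrow0})+(1-\beta_i)\bar F(b).\tag{6}$$
An action that does not select $i$ therefore gains at most $(1-\beta_i)\bar F(b)$ from $q_i=1$. This is the value of action 00 in the burst problem. An action that selects $i$ at $q_i=1$ is worth at most the value of action 00 at $q_i=0$, plus its own value in the burst problem. Maximizing and averaging over the harvest completes the induction. The limit of (6) gives (iv). ■

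## Appendix B: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Unroll (1), using $r_i\pi_i\le C\lambda_i$. A selection of $i$ contributes at most $C\lambda_i(1-\lambda_i)^d$ to $\mathbb EX_S$ at lag $d\ge1$. Summing over lags gives the first two bounds. For $1\le d\le D$,
$$\sum_{k\ge0}\lambda(1-\lambda)^{d+kD}\le\frac1d+\frac1D\le\frac2d,$$
which gives the third. Finally, if $\mathbb Eq'\le q$, then $\mathbb E(q'-\pi)^+\le q\le(q-\pi)^++\pi$. This gives (1). ■

### B. Proof of Lemma 2

Repeated attempts on channel $i$ earn at least $\sigma\kappa r_i\pi_i/c$ per slot, which proves the first claim.

For the second, recall that powers of two $d_i$ with $\sum1/d_i\le1$ admit disjoint residue classes modulo $d_i$. One assigns them greedily, in increasing order of $d_i$. Take $d_i$ to be the largest power of two not exceeding $1/(8c\lambda_i)$, and use rounds of two attempts each.

The first attempt of a round goes to the channel that owns that round. A channel is *flagged* if its latest such attempt succeeded. If exactly one channel is flagged, the second attempt transmits on it.

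Flags are independent, and channel $i$ is flagged with probability between $\sigma\pi_i$ and $\pi_i$. A flagged channel is still idle with probability at least $3/4$. No other channel is flagged with probability at least $1/2$. The throughput is thus at least $3\kappa\sigma^2\sum_Sr_i\pi_i/(16c)$. ■

### C. Proof of Lemma 3

Deleting channels loses at most what an optimal policy earns on them, since the SU can simulate them and keep a virtual battery. Delete the channels with $r_i<\varepsilon$, losing at most $\varepsilon$. Delete those with $w_i<\varepsilon$. Selecting one of these earns at most $r_i\pi_i+r_ix_i$ in expectation, so Lemma 1 bounds this loss by $2\varepsilon$.

Take $C_0\ge3/a_0^2$ large enough for (2), and let $C_{k+1}=C'(C_k)$. The channels with $r_i>U_0$ and $w_i>C_0$ have total mass at most $2/a_0$. Otherwise some subset would have mass in $(2/a_0,3/a_0]$. It would satisfy $\sum\pi_i\le1/2$ and $\sum\lambda_i\le a_0$, contradicting Lemma 2.

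Call a type *$k$-saturated* if its channels with $w_i>C_k$ have $\sum\pi_i\ge M$. The set of such types shrinks as $k$ grows. Let band $k$ contain the channels with $C_k<w_i\le C_{k+1}$ that do not have a $k$-saturated type. The bands are disjoint, with total mass at most $N_0MU_0+2/a_0\le M_0$.

So there is $k\le N_0+M_0/\varepsilon+1$ for which band $k$ has mass at most $\varepsilon$ and the saturated sets at $k$ and $k+1$ agree. Put $C=C_k$ and delete that band.

Replace all channels of each saturated type by one substitute, and choose its support among those with $w_i>C'$. The SU can simulate the replaced channels, using the substitute whenever the selected one is idle. Only rate rounding is lost, at most $\varepsilon$ per slot. Substitutes add at most $U_0$ to the throughput, and the mass bound follows from the definition of $M_0$. ■

## Appendix C: Proof of Theorem 3

### A. Two Estimates

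*Levels.* Let $(\pi,\lambda)$ be the parameters of a pooled channel or of its representative. A belief $y\pi$ left unobserved for $t$ slots becomes $(1+(y-1)(1-\lambda)^t)\pi$. If the two moments are $k$ windows apart, then
$$|(1-\lambda)^t-(1-\hat\beta)^{kW}|\le\frac{|\lambda-\hat\beta|}{\min\{\lambda,\hat\beta\}}+\hat\beta W\le4\eta.$$
If $k\ge H$, then $(1-\lambda)^t\le\eta$. So at the next test the belief lies in
$$[\hat y\pi,\ (\hat y+8Z\eta)\pi].\tag{7}$$
Next, take any $\pi\le\hat\pi$. For small $\lambda_0$, the posterior of $\hat y\pi$ after an outcome other than a discovery is within $\eta\pi$ of $\hat y\varrho\pi$. It is therefore at least $y'\pi$, and
$$\text{posterior}\le(y'+3\eta)\pi\quad\text{unless }\hat y\varrho>Z.\tag{8}$$

*Sampling.* Fix any policy in $\mathcal M$ and a class with $s<1$. For each cohort, the errors in the estimated withdrawals and deposits are martingales. Each test adds conditional variance at most $1/s$.

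Let $\tau_j$ be the expected number of tests in the $H$ windows ending with $j$. At most $n_c=H(1+Z/\eta)$ cohorts are live. Doob's inequality and (4) give
$$\mathbb E|\hat V_j-V_j|\le8n_c\sqrt{\tau_j/s}.$$
Suppose that the class has $T'$ tests in expectation. It has at most $2T/W$ windows, and $\sum_j\tau_j\le HT'$. Its total error is thus at most $8n_c\sqrt{2H\zeta TT'/m}$.

Classes with $s=1$ have no error, and the numbers $T'$ sum to at most $T$. The Cauchy–Schwarz inequality gives
$$P\sum_{\text{classes}}\sum_j\mathbb E|\hat V_j-V_j|\le8Pn_c\sqrt{2H\zeta}\;T\le\varepsilon T.\tag{9}$$

### B. Proof of Statement (i)

At most $N_0+2M_0/\varepsilon+H'+M_1+1$ channels are tracked. Each is described by its identity and by the time, rounded belief and outcome of its latest selection, or by its time of entry. There are $(NL)^{O(1)}$ such descriptions.

With windows written modulo $H$, records come from an alphabet of constant size. The log is a word of at most $M_1m+1$ records and $m$ separators. It therefore has $2^{O(m+1)}=(2L)^{O(1)}$ values. Backward induction solves $\mathcal M$ with rationals of polynomial length.

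### C. Proof of Statement (ii)

Let $J^*$ belong to $I'$. We describe a history-dependent policy for $\mathcal M$ whose net reward is at least $(g'-O(\varepsilon))T$.

The policy keeps a *reference belief* $q_i$ for each channel of $I'$. It also assigns each pooled channel to a cohort, the fresh set, or the list. Initially all pooled channels are fresh. Reference beliefs start at $\pi_i$ and evolve by $\psi_i$, with these exceptions.

- A tracked channel has its belief in $\mathcal M$. An untracked rich channel has belief 0.
- A test with destination level $y'$ sets $q_i=y'\pi_i$ and moves $i$ to that cohort. When the cohort expires, $i$ becomes fresh.
- After a discovery with $\theta_i=1$, channel $i$ is identified with the new list entry. When that entry is dropped, $i$ becomes fresh with $q_i=\pi_i$. If $\theta_i<1$, this reset happens at the discovery.

In a normal slot, the policy maximizes $Q(b,q,\cdot)$. If the maximizer selects $i$, it lowers $q_i$ to the belief that $\mathcal M$ uses. For a test it lowers $q_i$ to $\theta_i\hat y\hat\pi$, which is a decrease by (3) and (7). It then uses the best mode on $i$, and the best transmit energy, according to $J^*$. Four further rules apply.

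*Skips.* If a test is called for while the list has at least $M_1$ entries or the log at least $M_1m$, do nothing.

*Audits.* If $p_M>0$, then after each normal test that ends without a probe, start an audit with probability $\nu$. The audit waits through the next $c$ consecutive unreserved slots. In the last of them, it tests the same channel in mode 11 if the battery permits. It lasts at most $3c$ slots, and the skip rule ensures that its test is allowed.

*Runs.* After a discovery with $\theta_i<1$, follow an optimal stationary policy of the representative's burst problem. Do this for the rest of the slot and for $\lceil\sqrt U/\hat\beta\rceil$ further slots. Then drop the entry.

*Drops.* Drop every other list entry whose posterior is below $\eta$.

Ordinary channels satisfy (1), because $y'$ never exceeds the representative's posterior level. Rich channels satisfy $\mathbb Eq_i\le\pi_i$. Hence, with $X_t=X(q(t))$,
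$$\sum_{t\le T}\mathbb EX_t\le(C+M_0)T,\qquad\mathbb EX_T\le KC+M_0.\tag{10}$$
During an audit or a run, only births increase $X$, until the audit's final test. Their conditional expected contribution at any later time is at most $M_0$.

Define the loss in a slot as $g'+J^*(b,q)$ minus the expected reward and the expected next value of $J^*$. The expected reward of a run is credited to the slot of its discovery. An optimal action with exact updating has zero expected loss.

By Theorem 2, any action with exact updating loses at most $A(1+X_t)$. Lowering $q_i$ by $\Delta$ costs at most $\Lambda_i\Delta$, and raising it costs nothing. We now bound every loss, as an average per slot. By (2), each bound is $O(\varepsilon)$.

*1) Reserved slots.* By Lemma 1, they lose at most $Ac\,[1+M_0+2C(1+\ln D)]/D$.

*2) Audits.* The audit coin is independent of $X$ at the start of the audit. So audits lose at most $3c\nu A(1+C+2M_0)$, apart from the test errors in items 6–8.

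*3) Skips and refused births.* Except for an entry in a run, every list entry starts a slot with belief at least $\eta/2$. A listed pooled channel thus adds at least $\varepsilon\eta/4$ to $X$. By (10) and $\mathbb Eq_i\le\pi_i$ for rich channels, the mean list length is at most $1+6(C+M_0)/(\varepsilon\eta)$.

The mean log length is at most $Hm/\zeta$. By Markov's inequality, the fraction of slots at either limit tends to zero as $M_1$ grows. A skip costs at most $2CZ$, by Theorem 2(ii). Births refused because the list is full cost at most $\sum\Lambda_i\alpha_i\le2M_0$ in such a slot.

*4) Tracked and fast channels.* Belief rounding costs at most $2\eta r_iq_i\le2\eta(X_t+U_0)$. Rate rounding costs at most $\eta$.

A listed pooled channel evolves with its representative's parameters. This lowers its belief by $O(\eta)\lambda_i(\pi_i+q_i)$, at a total cost of $O(\eta)X_{t+1}$.

Selecting an untracked fast channel costs at most $2\eta C+2r_ix_i/\lambda_0$. Here $x_i$ has decayed by a factor $(1-\lambda_0)^{H'-1}$ since the slot after its previous selection. By (10), the second term is small for large $H'$.

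*5) Births and drops.* By convexity, splitting belief $\alpha_i$ into 1 with probability $\alpha_i$, and 0 otherwise, costs nothing. Using $\alpha_i'$ and $1-2\delta$ instead costs at most $6\delta\alpha_i\Lambda_i$. These costs sum to at most $12\delta M_0$.

A drop under the last rule costs at most $\eta\Lambda_i$. Charging it to the proposal or test that created the entry gives at most $2\eta(M_0+CZ)$.

*6) Level rounding.* By (3), (7) and (8), a test with $\hat y\varrho\le Z$ loses $O(CZ\eta)$.

*7) The level cap.* If $p_M=0$, levels never exceed 1. Otherwise put $\rho=p_O/p_M$ and $\nu'=\nu\mu^cp_M$. Divide the tests on a channel into cycles, each ending with a probe.

Let $\hat y_k$ be the nominal level at the $k$th normal test of a cycle, or 0 if there is no such test. An audit that does not probe cannot raise the level above $\max\{y',1\}$. Hence $\hat y_k\le\rho^{k-1}$.

After each normal test, the cycle continues with conditional probability at most $1-\nu'$. The next nominal level is at most $y'+1$, and the mean of $y'$ is at most $\hat y_k$. Induction gives
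$$\mathbb E\hat y_k\le k(1-\nu')^{k-1}.$$
If $Z\ge\rho^{k_0}$, the cap matters only for $k>k_0$, and then costs at most $2C\rho\hat y_k$. There are at most $T$ cycles. So the loss is at most $2C\rho\sum_{k>k_0}k(1-\nu')^{k-1}$, which is small for large $Z$.

*8) Tests with $\theta_i<1$.* Use Theorem 2(iv) to replace the value of a discovery by its value with $q_i=0$, plus $F_i$. Consider the terms other than $F_i$. The outcome laws at beliefs $\theta_i\hat y\hat\pi$ and $\hat y\hat\pi$ differ by at most $Z\hat\pi$ in total variation. The values of the outcomes differ by at most $A(1+X_t)$ plus a constant independent of $\lambda_0$. This discrepancy therefore vanishes with $\lambda_0$.

A discovery is $1/\theta_i$ times as likely in $\mathcal M$ as at the reference belief. So we must compare the reward of a run with $\theta_iF_i$. The differences are as follows.

- Rounding the rates and $\beta_i$ loses $O(\eta)U/\hat\beta$.
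- Belief rounding amounts to ending the idle period with an extra probability of at most $\eta/L$ per slot. It also loses $O(\eta)U/\hat\beta$.
- Stopping the run loses at most $e^{-\sqrt U}U/\hat\beta$.
- The representative's burst value satisfies $\hat\beta\bar F\le U$. Waiting one slot shows that $\bar F(b+1)-\bar F(b)\le U/\mu$. Each reserved slot thus loses at most $AU$, and an idle period contains at most $c(1+1/(\hat\beta D))$ of them in expectation.

The discovery probability is at most $Z\hat\pi$, and $U\hat\pi/\hat\beta\le C$ by (3). The expected shortfall per test is therefore
$$CZ\cdot O\big(\eta+e^{-\sqrt U}+Ac(\lambda_0+1/D)\big).$$
The run also spends slots and energy. By Theorem 2(iii), these cost at most $3CZA(1+X_t+M_0)/\sqrt U$ per test.

*9) Penalties.* Every source named by this policy contains the tested channel, so all $V_j$ vanish. By (9), penalties cost at most $\varepsilon$.

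Finally, sum the definition of loss over time. By Theorem 2 and (10), the final value of $J^*$ exceeds the initial one, in expectation, by at most
$$Bg'/\mu+2L(KC+2M_0)\le\varepsilon T.$$
So $v\ge g'-O(\varepsilon)$, and Lemma 3 gives statement (ii).

### D. Proof of Statement (iii)

The SU runs an optimal policy of $\mathcal M$ internally. It passes on the true harvests in unreserved slots, and supplies outcomes with exactly the law that $\mathcal M$ prescribes. It never spends more than $\mathcal M$ does, and it spends at most $c$ in each reserved block. Its battery therefore suffices for every action of $\mathcal M$. We bound the reward that $\mathcal M$ counts but the SU does not receive.

*1) Imitating a smaller belief.* Suppose that a real channel has posterior $p$, and outcomes are needed for belief $q\le p$. Sense the channel, and report a positive result as positive with probability $G_1(q)/G_1(p)$. In mode 11, probe only after a reported positive. Report a success as a success with probability $G_3(q)/G_3(p)$.

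The reports have the required law, and every reported success is real. The reported posterior stays below the real one, because the $G$'s are monotone and $G_2\le G_3$.

More generally, consider a virtual channel whose idle periods are labeled *genuine* or *fake*. Let $q^\circ$ be the posterior probability of a genuine idle period, given the outcomes and the history of which slots were fake. Suppose that $q^\circ\le p$ initially, and that it moves between slots to at most $\psi_i(q^\circ)$. The SU can then generate the fake indicator from its conditional law, simulate outcomes in fake slots, and imitate belief $q^\circ$ in the others. This reproduces the joint law of outcomes and fake indicators. Genuine successes are real successes.

*2) Representatives.* Label each idle period of the representative of $i$ genuine independently, with probability $\theta_i$. Initially
$$q^\circ=\frac{\theta_i\hat\alpha}{\theta_i\hat\alpha+\hat\beta}\le\pi_i.$$
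Between slots that are not fake, $q^\circ$ moves to at most
$$\frac{q^\circ(1-\hat\beta)+(1-q^\circ)\theta_i\hat\alpha}{1-\hat\alpha}\le\psi_i(q^\circ).$$
The inequality uses $\hat\beta\ge\beta_i+\hat\alpha$ and $(1+\eta)(1-\hat\alpha)\ge1$. So step 1 applies.

At a genuine success, couple the rates so that $\theta_iR_i\ge\hat R$. Labels are independent of the reported outcomes and rates. The expected real reward is therefore at least the expected reported reward. From now on we treat each pooled channel as an actual representative, and use only its reports.

*3) Editing beliefs.* A second application of step 1 allows two operations. The SU can *lower* a belief at no cost, by turning the virtual channel busy with the appropriate probability. It can *reset* a belief to any $q$, by turning the channel busy and then starting a fake idle period with probability $q$. A reset loses at most $qr/\beta$ in expectation, where $r$ and $\beta$ are the channel's peak rate and idle-to-busy probability.

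Lowering implements all belief rounding in $\mathcal M$ and the rule for fast channels. By (7) and (8), it also implements a test whenever the source contains a channel.

*4) Pools.* The SU keeps the actual contents of every cohort and of the fresh set. If a source cohort is empty, it takes a fresh channel and resets it to the nominal belief. If a fresh channel is needed and none exists, it creates a *dummy*, which is a fully simulated representative with the required belief. A dropped real channel is reset to $\hat\pi$ and becomes fresh. A dropped dummy is deleted.

At each window boundary, all unlisted dummies are deleted. Those in live cohorts are replaced, with the same beliefs, by reset fresh channels while any remain, and by new dummies after that.

By (3), a reset costs at most $CZ$. A dummy's idle periods that begin at its creation, or while it is unlisted, cost at most $2CZ$ in total. Idle periods that begin on listed dummies cost at most $2(M_1+1)C\lambda_0$ per slot.

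The number of times cohort $z$ has been found empty is the running maximum $D_z$ of $S_z^-$. The cohort holds $S_z+D_z$ channels. Thus $\sum_zD_z\le\sum_jV_j$.

When a dummy is created in window $j$, every real channel of the class is in a cohort or in the list. The cohorts then hold at most
$$V_j+(V_{j-H+1}+\dots+V_j)+M_1+1$$
dummies. Within a window, dummies leave the cohorts only through discoveries. Each dummy causes at most one reset at the next boundary. The total number of resets and creations for the class is therefore at most
$$(2H+3)\sum_jV_j+2(M_1+2)\cdot\#\text{windows}+3\cdot\#\text{discoveries}.$$

The first term costs at most $P\sum_jV_j$. By (9), the penalties cover it up to $\varepsilon T$ over all classes. The other terms cost $O(\varepsilon T)$, because $\sum_{\text{classes}}1/W$ and the discovery probability $Z\hat\pi$ both vanish with $\lambda_0$.

*5) Reserved blocks.* Choose a multiple $n_0$ of $1/\delta$ with $(1-\sigma)^{\delta n_0}\le\delta$. For each rich or support channel, let $d_i$ be the largest power of two with $\lambda_in_0Dd_i\le\delta$. By Lemma 3, these channels have $\sum\lambda_i\le M_0/C'$. So $\sum1/d_i\le1$ for large $C'$, and channel $i$ can own every $d_i$th reserved block. Each block can hold one attempt.

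*6) Substitutes.* Make an attempt on each support channel in each of its blocks, and flag it if the latest attempt succeeded. When $\mathcal M$ uses a substitute in mode 11, use a flagged channel of its support.

That channel is sensed positive with probability at most $p_O$. Report a success whenever it is, and add simulated successes to make the total probability $p_O$. If no channel is flagged, or the mode is 10, simulate the outcome.

After the first $L$ slots, no channel is flagged with probability at most $e^{-\sigma M}$. Channel $i$ is flagged but busy with probability at most $\pi_i\beta_iDd_i\le\delta\pi_i$. The loss per slot is at most $N_0U_0e^{-\sigma M}+\delta M_0$.

*7) Births.* For a rich channel with $\pi_i\le1/2$, use epochs of $\ell=n_0Dd_i$ slots. Its proposals for each epoch are drawn at the end of the preceding epoch. The channel is *watched* in an epoch if it is unlisted at the start and has no proposal in that epoch. The SU then makes attempts in its blocks until one succeeds.

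Whatever the earlier history, the probability of a success in a watched epoch is at least
$$\psi_i^{(1-\delta)\ell}(0)\,(1-\beta_i\ell)\big(1-(1-\sigma)^{\delta n_0}\big)\ge(1-\delta)^4\alpha_i\ell\ge\alpha_i'\ell,$$
where the superscript denotes iteration. This is at least the probability that an epoch contains a proposal. The SU can compute both probabilities. It can therefore draw the next epoch's proposals with their exact i.i.d. law, in such a way that they are nonempty only after a success.

During the watched epoch, $\mathcal M$ uses neither this channel nor the harvests and detector noise of its blocks. We may regard these variables as generated at the start of the epoch. The proposals are thus independent of everything that $\mathcal M$ has seen before they are revealed.

At the first proposal after a watched epoch, the real posterior is at least $1-2\beta_i\ell\ge1-2\delta$. So step 1 implements that birth at no cost. Any other accepted proposal is implemented by a reset, at cost at most $r_i/\beta_i\le2r_i/\lambda_i$.

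Outside the first epoch, such a proposal comes within $2\ell$ slots after a proposal or a drop of the same channel. Each of those events is followed by at most $2\ell\alpha_i$ proposals in that interval, in expectation. There are no more drops than proposals. The total cost is therefore at most
$$\sum_i\frac{2r_i}{\lambda_i}\big(4\ell\alpha_i^2T+\ell\alpha_i\big)\le8\delta M_0T+2M_0L=O(\varepsilon T).$$

Adding these losses proves the reward bound. All probabilities involved come from at most $T$ rational updates and have polynomial length. ■

## Appendix D: Proof of Theorem 1

Put $Y=\sum_ir_i\pi_i\le Kg/a_0$, and choose the least $n_1$ with $K^2(1-\sigma)^{n_1}\le a_0\varepsilon$. Start from $L_0=1$. For $0\le j<\lceil1/\varepsilon\rceil$, let $T_j$ be the bound on the period in Corollary 1 for $L=L_j$, and define
$$\Phi_j=\big\lceil\varepsilon^{-1}\max\{T_j,\ B/\mu,\ KL_j/a_0,\ Kcn_1\}\big\rceil,\qquad L_{j+1}=\big\lceil K^2\Phi_j/(a_0\varepsilon)\big\rceil .$$
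All these numbers are $N^{O(1)}$.

Let $g_j$ be the optimal throughput after deleting the channels with $L_j<1/\lambda_i\le L_{j+1}$. These sets are disjoint. The deletion argument of Lemma 3, applied to optimal finite-horizon policies, gives $\sum_j(g-g_j)\le g$. The mean of $g_j$ over $j$ is thus at least $(1-\varepsilon)g$.

Fix $j$, and call a channel *static* if $1/\lambda_i>L_{j+1}$. For a set $S$ of static channels, let $I(S)$ contain the channels with $1/\lambda_i\le L_j$ and an always-idle version of each member of $S$. The latter have $\alpha=1$ and $\beta=0$, so Corollary 1 applies with $L=L_j$. Let $g(S)$ be the optimal throughput of $I(S)$.

*Upper bound.* Divide time into frames of $\Phi_j$ slots, and let $S$ be the set of static channels that are idle at the start of a frame. Static channels outside $S$ contribute at most $\sum r_i\alpha_i\Phi_j\le Y\Phi_j/L_{j+1}\le\varepsilon g$ per slot.

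Given the paths of the static channels, the rest of any policy can be simulated in $I(S)$. By Theorem 2, its reward in the frame is at most
$$(\Phi_j+B/\mu)\,g(S)+2L_j\sum_ir_iq_i,$$
where the sum is over the nonstatic channels, with their beliefs at the start of the frame. Since $\mathbb Eq_i=\pi_i$,
$$g_j\le(1+\varepsilon)\,\mathbb Eg(S)+3\varepsilon g.\tag{11}$$

*The policy.* Choose $j$ uniformly at random. In each frame, first make $n_1$ attempts on every static channel, and let $\hat S$ be the set of those with a success. Then run the policy of Corollary 1 for $I(\hat S)$. If an outcome occurs that is impossible in $I(\hat S)$, do nothing until the frame ends.

An ideal execution on $I(S)$ completes periods that cover at least $(1-2\varepsilon)\Phi_j$ slots. It earns $(1-O(\varepsilon))\mathbb Eg(S)$ per slot. The real execution agrees with it unless a static channel changes state during the frame or a member of $S$ is missed.

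Conditioned on any given channel being idle in a given slot of the ideal execution, this bad event has probability at most
$$K\big(\Phi_j/L_{j+1}+(1-\sigma)^{n_1}\big)\le2a_0\varepsilon/K.$$
The ideal reward in a slot is at most the sum of $r_i$ over the idle channels. So the bad event loses at most $2a_0\varepsilon Y/K\le2\varepsilon g$ per slot.

Combining this with (11) and averaging over $j$ gives throughput $(1-O(\varepsilon))g$. Each frame needs $N^{O(1)}$ operations. Dividing $\varepsilon$ by an absolute constant completes the proof. ■

## References

[1] K. Wu, H. Jiang, and C. Tellambura, "Sensing, probing, and transmitting policy for energy harvesting cognitive radio with two-stage after-state reinforcement learning," *IEEE Trans. Veh. Technol.*, vol. 68, no. 2, 2019.

[2] A. Sultan, "Sensing and transmit energy optimization for an energy harvesting cognitive radio," *IEEE Wireless Commun. Lett.*, vol. 1, no. 5, 2012.

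[3] S. Park and D. Hong, "Optimal spectrum access for energy harvesting cognitive radio networks," *IEEE Trans. Wireless Commun.*, vol. 12, no. 12, 2013.

[4] M. S. H. Abad, O. Ercetin, and D. Gündüz, "Channel sensing and communication over a time-correlated channel with an energy harvesting transmitter," arXiv:1703.10519.

[5] J. J. Pradha, S. S. Kalamkar, and A. Banerjee, "Energy harvesting cognitive radio with channel-aware sensing strategy," *IEEE Commun. Lett.*, vol. 18, no. 7, 2014.

[6] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[7] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[8] R. Meshram, D. Manjunath, and A. Gopalan, "On the Whittle index for restless multiarmed hidden Markov bandits," *IEEE Trans. Autom. Control*, vol. 63, no. 9, 2018.

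[9] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[10] D. Narasimha and N. Gast, "Model predictive control is almost optimal for heterogeneous restless multi-armed bandits," arXiv:2511.08097.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[12] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[13] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2018.

[14] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, no. 5, 1973.

[15] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Oper. Res.*, vol. 35, no. 5, 1987.

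[16] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[17] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. Hawaii Int. Conf. Syst. Sci.*, 1989.

[18] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, no. 260, 1952.

[19] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, no. 10, 1978.
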